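# One Grid Function Defeats All Small Fixed Factorizations in the Infinite-Population FDA with Boltzmann Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Factorized Distribution Algorithm *FDA* converges to the optimum if it is run with Boltzmann selection, an infinite population and an exact factorization. On a 2-D grid with $n$ variables, sets of $\sqrt n+1$ variables give an exact factorization. Approximate factorizations can be much smaller, and some of them also converge. We show that in the worst case they reduce the size of the sets by at most a constant factor. We construct a single nearest-neighbor function, with 16 values per variable, on which every fixed factorization with sets of at most $\sqrt n/7$ variables loses the optimum. The factorization may be chosen with full knowledge of the function. The start is uniform, and the strength of selection is constant or grows by at most one percent per generation. For every graph of large treewidth $k$ we obtain the bound $\sqrt k/\mathrm{polylog}\,k$. For binary variables we obtain $\Omega(\sqrt n)$ on the grid with diagonals, provided the start is slightly biased.

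**Keywords**

approximate factorization, running intersection property, Boltzmann selection, additively decomposed functions, treewidth, lower bounds

## 1. Introduction

FDA was introduced by Mühlenbein, Mahnig and Ochoa Rodriguez (1999), cited below as MMO. It replaces the distribution $q$ of the selected points by a product of conditional marginal distributions

$$\tilde q(x)=\prod_{i=1}^n q(x_i\mid\pi_i).\tag{1}$$

New points are drawn from $\tilde q$. The cost is exponential in the number of variables of the largest factor.

Let the fitness be a sum of functions of small sets of variables. The Factorization Theorem of MMO states that these sets give an exact factorization of the Boltzmann distribution if they have the running intersection property. Convergence to the optimum follows. On a 2-D grid the sets must first be enlarged to order $\sqrt n$.

MMO point to a way around this cost. In their Section 4.1 they optimize one function with two approximate factorizations. The first loses the optimum. The second converges faster than the exact one. They also solve an $11\times11$ Ising system with sets of four variables, and they name the search for good approximate factorizations as a topic for research. This raises a question of existence: *Does every function on a grid have some small factorization with which FDA converges to the optimum?*

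We show that the answer is negative for variables with 16 values and an infinite population. The order of the quantifiers is the difficulty. It is easy to deceive a given factorization. Here the function is chosen first. The factorization may then use any order of the variables and connect distant ones. It does not have to approximate the Boltzmann distribution at any time.

Section 2 defines the algorithm and discusses earlier work. The lower bounds are stated in Section 3, and the function is constructed in Section 4. Section 5 gives a criterion for FDA to be caught in a set of points. Sections 6 and 7 analyze the two ways in which a small factorization fails. In Section 8 the function is placed on a graph.

## 2. Approximate Factorizations

Let the variables $X_1,\dots,X_n$ have finite ranges and be the vertices of a graph $G$. An *additively decomposed function (ADF) on $G$* is a sum of functions of single vertices and of the two ends of edges.

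**Definition:** *A factorization consists of an order of the variables and, for each $i$, a set $\Pi_i$ of earlier variables, the parents of $X_i$. Its size is $\max_i|\Pi_i|+1$.*

MMO describe factorizations by a sequence of sets $s_1,\dots,s_l$. By the chain rule these are factorizations in our sense, of size at most $\max_j|s_j|$. The following algorithm underlies their Tables 2 and 3.

**FDA (infinite population)**

- **STEP 0:** Set $t=0$. Let $p_0$ be a positive product distribution.
- **STEP 1:** Select: $q_t(x)=p_t(x)e^{\gamma_tf(x)}\big/\sum_{x'}p_t(x')e^{\gamma_tf(x')}$.
- **STEP 2:** Factorize: $p_{t+1}(x)=\prod_iq_t(x_i\mid\pi_i)$. Increase $t$ and return to STEP 1.

The factorization is fixed during the run. FDA *loses* the unique optimum $x^*$ if $p_t(x^*)\to0$.

**Definition:** *The schedule is admissible if $\gamma_0=1$ and $\gamma_t\le\gamma_{t+1}\le1.01\,\gamma_t$.*

The condition $\gamma_0=1$ fixes the unit of fitness. For a constant basis $v>1$, as in MMO, our functions are divided by $\ln v$. Some restriction on the schedule is necessary, because one sufficiently strong selection step concentrates any factorization on the optimum. With $\beta_t=\gamma_0+\dots+\gamma_{t-1}$ we have

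$$1\le\gamma_t\le1+\beta_t/100.\tag{2}$$

Earlier results fall into three groups.

- **Representation.** Gao and Culberson (2005) use treewidth to show that models which capture all interactions of a random ADF need exponential space. This is the closest lower bound known to us. Beygelzimer and Rish (2003) and Mühlenbein and Höns (2005) study approximate representations. A bound on accuracy does not exclude convergence.
- **Dynamics.** Zhang (2004) shows that the univariate algorithm with tournament selection can be trapped at any local optimum. There the factorization is given and the start is chosen suitably.
- **Complexity.** Chandrasekaran et al. (2008) and Marx (2010) show, under complexity assumptions, that large treewidth makes inference and constraint satisfaction hard. These results do not answer our question. A good factorization could exist and be hard to find, and an infinite population already evaluates sums of exponential length.

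## 3. The Lower Bounds

All schedules are assumed to be admissible. The functions do not depend on the schedule.

**THEOREM 1 (GRIDS)** *Let $G$ contain the $L\times L$ grid as a minor, $L\ge15$. There is an ADF on $G$, with 16 values per variable and a unique optimum, such that FDA with uniform start loses the optimum for every factorization of size at most $L/7$.*

*If $G$ is the grid itself, FDA converges to this optimum with a factorization of size $L+1$. For $\gamma_t=1.01^t$ it reaches $p_t(x^*)\ge0.99$ in $O(L\log^2L)$ generations.*

A variable with 16 values is a block of four bits. Thus the function is also a binary ADF. Every factorization obtained by reordering and joining its defining sets, which is the method of MMO, keeps the blocks together.

**THEOREM 2 (ALL GRAPHS)** *There is a constant $C$ with the following property. On every graph of sufficiently large treewidth $k$ there is an ADF, with 16 values per variable and a unique optimum, such that FDA with uniform start loses the optimum for every factorization of size at most $\sqrt k/(\log k)^C$.*

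Size $k+1$ always suffices by the Factorization Theorem. So for these variables, a class of graphs admits convergent factorizations of bounded size for all its ADFs if and only if its treewidth is bounded.

The next theorem allows the factorization to treat every bit separately.

**THEOREM 3 (BINARY VARIABLES)** *Consider the $2m\times2m$ grid with diagonals. Let each variable be binary and initially equal to 1 with probability $p$, where $1/16\le p\le1/2-(3+\ln m)/m$. There is an ADF on this graph with a unique optimum which FDA loses for every factorization of size at most $m/7$.*

## 4. A Function Made of Wires

Sections 4 to 7 deal with binary variables $y_i$. Their number is at most $K$, where $K\ge64$. They are partitioned into *wires* $W_1,\dots,W_J$ of at least two bits each. Initially every bit is 1 with probability $1/(1+\rho)$, where $1<\rho\le15$. Hence $p_0(y)\ge16^{-K}$. We assume

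$$\rho^{|W_w|}\ge16\,|W_w|\qquad(w=1,\dots,J).\tag{3}$$

Fix a tree on each wire. Let $D_w(y)$ count the tree edges of $W_w$ whose ends have different values. Set

$$M_w=K^{6(J+1-w)},\qquad T=7J\lceil\log_2K\rceil,\qquad\varepsilon=(4K)^{-(T+1)}.$$

Note that $M_{J+1}=1$ and $T+1\le K^2$. We consider functions

$$f(y)=-\sum_{w=1}^JM_wD_w(y)+g(y),\qquad|g|\le\varepsilon.\tag{4}$$

Representing one logical bit by a strongly coupled tree is the known technique of minor embedding (Choi 2008).

For the main result let $J=2m$. The first $m$ wires are called *rows*, the others *columns*. For each pair of a row and a column choose a bit $y'$ of the row and a bit $y''$ of the column. Define

$$h(y)=\sum_{\text{pairs}}(3y'y''-y'-y''),\qquad g=\eta h,\qquad\eta=\varepsilon/m^2.\tag{5}$$

Suppose all wires are constant, with $a$ rows and $b$ columns equal to 1. Then $h=3ab-m(a+b)$. This bilinear expression has its only maximum at $a=b=m$. Points with a nonconstant wire have $f<0$. So $\mathbf 1=(1,\dots,1)$ is the unique optimum, and it exceeds all other points by at least $\eta$.

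**THEOREM 4 (WIRE THEOREM)** *Let $f$ be given by Equations 4 and 5. Assume (3) and*

$$\rho^{|W_w|}\ge2^{15}m^2\qquad(w=1,\dots,2m).\tag{6}$$

*If every bit together with its parents meets at most $m/7$ rows and at most $m/7$ columns, then FDA loses the optimum.*

**Definition:** *A bit is a source if it has no parent in its own wire. A wire is intact if it has exactly one source. Otherwise it is split.*

The first bit of a wire is always a source. Theorem 4 follows from Lemma 5 if some wire is split, and from Lemma 6 if all wires are intact.

**Remark:** Splitting can help a factorization. Take two wires $\{a,a'\}$ and $\{b,b'\}$ and the chain $a\to b\to a'\to b'$. If selection only removes the nonconstant wires, one generation maps $q(a,b)$ to a multiple of $q(a)q(b|a)q(a|b)q(b|a)$. The odds ratio of $a$ and $b$ is cubed. An approximate factorization can therefore amplify a weak coupling. The scales in Equation 4 are chosen so that a split wire is lost before such effects can save it.

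## 5. Traps

We call the numbers $p_t(c\mid z)=p_t(y_i=c\mid\Pi_i=z)$ the *entries* of $p_t$. Each entry belongs to two schemata, $H=\{\Pi_i=z\}$ and $H_c=H\cap\{y_i=c\}$. A point *uses* the entry if it lies in $H_c$. We have $p_t(H_c)=p_t(c\mid z)p_t(H)$ and

$$p_{t+1}(c\mid z)=\frac{\sum_{y\in H_c}p_t(y)e^{\gamma_tf(y)}}{\sum_{y\in H}p_t(y)e^{\gamma_tf(y)}}.\tag{7}$$

**LEMMA 1**

*(a) Let $f$ be a sum of functions of disjoint classes of variables. Then $p_t$ is the product of the runs of FDA on the classes, with parents from other classes deleted.*

*(b) If $\max f-\min f\le\Lambda$, then $p_{t+1}(c\mid z)\ge e^{-\gamma_t\Lambda}p_t(c\mid z)$.*

*(c) If $f$ is changed by at most $\varepsilon$ at every point, then each entry and each point probability of $p_{T+1}$ changes by a factor between $e^{-1}$ and $e$.*

**Proof:** Both steps of FDA preserve the product form, which gives (a). Part (b) follows from Equation 7.

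For (c), let $\delta_t$ be the largest absolute change of $\ln p_t(y)$. By Equation 7 the logarithm of an entry of $p_{t+1}$ changes by at most $2(\delta_t+\gamma_t\varepsilon)$. Hence $\delta_{t+1}\le2K(\delta_t+\gamma_t\varepsilon)$. Induction gives $\delta_t+\gamma_t\varepsilon\le(4K)^t\varepsilon$, and $(4K)^{T+1}\varepsilon=1$. □

Let $Q$ be a nonempty set of points. An entry is an *exit* of $Q$ if $H$ meets $Q$ but $H_c$ does not. We write

$$u_t=\text{largest exit of }p_t,\qquad a_t=\min_{y\in Q}p_t(y),\qquad r_t=Ku_t/a_t.$$

**Definition:** *Let $\Lambda\ge1$ and $M\ge24K\Lambda$. The set $Q$ is an $(M,\Lambda)$-trap if the following holds after a constant has been added to $f$.*

1. *$f\le0$ everywhere, and $f\ge-\Lambda$ on $Q$.*
2. *Every point outside $Q$ uses an exit.*
3. *Every point outside $Q$ with $f>-M$ uses at least two exits.*

Points outside a trap may be better than all points inside. Nothing is assumed about entries whose schema $H$ misses $Q$.

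**LEMMA 2** *Let $Q$ be an $(M,\Lambda)$-trap. Then $1-p_t(Q)\le r_ta_t$. If*

$$r_t\le e^{-\gamma_tM/4},\tag{8}$$

*then $r_{t+1}\le e^{-\gamma_tM/8}r_t$ and $a_{t+1}\ge e^{-2K\gamma_t\Lambda}a_t$, and (8) holds for $t+1$. Consequently $p_t(Q)\to1$.*

**Proof:** We omit the index $t$. Generate a point bit by bit. Given the earlier bits, the next bit uses an exit with probability at most $u$. So $1-p(Q)\le Ku=ra$, and the probability of using at least two exits is at most $K^2u^2$.

Assume (8). Then $r\le1$. Every schema $H$ which meets $Q$ therefore satisfies

$$p(H\cap Q)\ge a,\qquad p(H)\le2\,p(H\cap Q).$$

For an exit, Equation 7 gives

$$p_{t+1}(c\mid z)\le\frac{e^{-\gamma M}u\,p(H)+K^2u^2}{e^{-\gamma\Lambda}p(H\cap Q)}\le e^{\gamma\Lambda}\big(2e^{-\gamma M}+Kr\big)u.$$

If an entry is used by a point of $Q$, then $H_c$ meets $Q$, and

$$p_{t+1}(c\mid z)\ge\frac{e^{-\gamma\Lambda}p(H_c\cap Q)}{p(H)}\ge\tfrac12e^{-\gamma\Lambda}p(c\mid z)\ge e^{-2\gamma\Lambda}p(c\mid z).$$

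This proves the bound on $a_{t+1}$. Using $K+2\le e^{K-1}$ we obtain

$$r_{t+1}\le e^{(2K+1)\gamma\Lambda}(K+2)e^{-\gamma M/4}\,r\le e^{3K\gamma\Lambda-\gamma M/4}\,r\le e^{-\gamma M/8}\,r.$$

Finally $r_{t+1}\le e^{-3\gamma_tM/8}\le e^{-\gamma_{t+1}M/4}$. □

The next lemma shows that intact wires become constant.

**LEMMA 3** *Consider a function of the form (4) whose weights are at least $M\ge K^6$. Let all wires be intact, and let $Q$ be the set of points which are constant on every wire. Then for $t\ge1$*

$$r_t\le e^{-\gamma_tM/4},\qquad r_t\le e^{-tM/8},\qquad a_t\ge e^{-4K^2-2K\beta_t},$$

*and $1-p_t(Q)\le r_ta_t$.*

**Proof:** The function $f-\frac12$ lies in $[-1,0]$ on $Q$ and is at most $-M$ elsewhere. Given $y\notin Q$, take the first bit which differs from the source of its wire. The earlier bits agree with a point of $Q$. The bit has a parent in its wire with the opposite value, so it uses an exit. Hence $Q$ is an $(M,1)$-trap.

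For $t=0$, a sum in Equation 7 which contains a point of $Q$ is at least $e^{-1}16^{-K}\ge e^{-4K}$. Therefore $a_1\ge e^{-4K^2}$ and $u_1\le e^{4K-M}$. This gives $r_1\le e^{-M/2}$, and Lemma 2 applies from $t=1$. □

## 6. Split Wires

We first analyze one split wire in isolation.

**LEMMA 4** *Let FDA be run on a single split wire $W_w$ with the function $-M_wD_w$. Then every entry $p_{T+1}(1\mid0,\dots,0)$ is at most $e^{-\gamma_TM_w/2}$, and $p_{T+1}(\mathbf 0)\ge1/2$.*

**Proof:** Write $s=|W_w|$, $M=M_w$ and $O_t=(1-q_t(\mathbf 0))/q_t(\mathbf 0)$. By (3),

$$O_0\le\rho^{-s}+16^Ke^{-M}\le\frac1{8s}.$$

Suppose $O=O_{t-1}\le1/(8s)$. Every entry $p_t(1\mid0,\dots,0)$ is at most $O$, including those of the sources. Hence $1-p_t(\mathbf 0)\le sO\le1/8$. Since there are two sources, $p_t(\mathbf 1)\le O^2$. All points other than $\mathbf 0$ and $\mathbf 1$ have fitness at most $-M$. Thus

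$$O_t\le2\big(O^2+sOe^{-\gamma_tM}\big)\le O,\qquad4O_t\le\max\big\{(4O)^2,\;2e^{-\gamma_tM}\big\}.$$

Put $A_t=-\ln(4O_t)$. Then $A_0\ge1$ and $A_t\ge\min\{2A_{t-1},\gamma_tM/2\}$. Because $\gamma_t\le2\gamma_{t-1}$, induction gives

$$A_t\ge\min\{2^t,\gamma_tM/2\}.$$

We have $2^T/\gamma_T\ge(2/1.01)^T\ge K^{6J}\ge M$. So $O_T\le e^{-\gamma_TM/2}$, and both assertions follow. □

The other wires cannot undo this loss.

**LEMMA 5** *Let $f$ be of the form (4), and let $w$ be the smallest index of a split wire. Then the probability that all bits of $W_w$ are 0 tends to 1.*

**Proof:** Let $Q$ be the set of points which are constant on each of $W_1,\dots,W_{w-1}$ and zero on $W_w$. Put $M=M_w$ and $\Lambda=KM_{w+1}=M/K^5$.

We show that $Q$ is an $(M,\Lambda)$-trap for $f-\frac12$. Condition 1 holds because there are at most $K-1$ tree edges. Let $y\notin Q$. Take the first bit which either is a 1 in $W_w$, or lies in one of $W_1,\dots,W_{w-1}$ and differs from its source. As in Lemma 3, this bit uses an exit.

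Now suppose in addition that $f(y)-\frac12>-M$. Then $W_1,\dots,W_w$ are constant, so $W_w$ consists of ones. Setting $W_w$ to zero gives a point of $Q$ and changes no parent of a source of $W_w$. Hence each source of $W_w$ uses an exit. This is condition 3.

It remains to verify (8) at $t=T+1$. First let $g=0$. By Lemma 1(a) the run has three independent parts.

- On $W_1,\dots,W_{w-1}$, if $w>1$, Lemma 3 applies with the weight $M_{w-1}$.
- On $W_w$ Lemma 4 applies.
- The remaining wires have no exits, and Lemma 1(b) applies to them with $\Lambda$.

It follows that $u_{T+1}\le e^{-\gamma_TM/2}$. With $\beta=\beta_{T+1}\le K^2\gamma_T$ we also get

$$a_{T+1}\ge e^{-4K^2-2K\beta}\cdot\tfrac12\cdot16^{-K}e^{-K\beta\Lambda}\ge e^{-4K^3\gamma_T\Lambda}=e^{-4\gamma_TM/K^2}.$$

For general $g$, Lemma 1(c) changes each of these two bounds by at most a factor $e$. Therefore

$$r_{T+1}\le e^2K\exp\Big(-\gamma_TM\big(\tfrac12-\tfrac4{K^2}\big)\Big)\le e^{-\gamma_{T+1}M/4}.$$

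Lemma 2 gives $p_t(Q)\to1$. □

## 7. Intact Wires

If all wires are intact, each behaves like a single bit. Switching a wire on pays only if more than a third of the crossing wires are on. A source sees at most a seventh of them. We have to show that it never learns to infer the others.

**LEMMA 6** *Under the assumptions of Theorem 4, let all wires be intact. Then $p_t(\mathbf 0)\to1$.*

**Proof:** Let $Q$ and $r_t$ be as in Lemma 3, with $M=K^6$. We identify a point of $Q$ with the set $S$ of its wires equal to 1. For $w\notin S$ let

$$\Delta_w(S)=h(S\cup\{w\})-h(S)=3j-m.$$

Here $j$ counts the columns in $S$ if $w$ is a row, and the rows in $S$ otherwise. Thus $|\Delta_w|\le2m$. Call a set *small* if it contains at most $m/7$ rows and at most $m/7$ columns. For small $S$ we have $\Delta_w(S)\le-4m/7$.

Let $\Gamma_w$ be the set of wires containing a parent of the source of $W_w$. Then $w\notin\Gamma_w$, and $\Gamma_w\cup\{w\}$ is small. A set $S\subseteq\Gamma_w$ determines the values $z$ of these parents. Let $H_0,H_1$ be the corresponding schemata, and put

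$$\theta_t(w,S)=\ln\frac{p_t(1\mid z)}{p_t(0\mid z)}.$$

We prove by induction that for all $t\ge1$, all $w$ and all $S\subseteq\Gamma_w$

$$\Big|\,\theta_t(w,S)+|W_w|\ln\rho-\beta_t\eta\Delta_w(S)\Big|\le\frac1{4m}.\tag{9}$$

*The first generation.* We have $p_0(H_1\cap Q)=\rho^{-|W_w|}p_0(H_0\cap Q)$. Since $16^Ke^{1-M}\le\varepsilon$, the sum of $p_0e^f$ over $H_c$ equals $p_0(H_c\cap Q)$ times a factor in $[e^{-\varepsilon},e^{2\varepsilon}]$. Also $|\eta\Delta_w|\le2\varepsilon$. So for $t=1$ the left side of (9) is at most $5\varepsilon\le1/(8m)$.

*Additional wires are improbable.* Assume (9) at time $t$, and put $\lambda=2^{-15}m^{-2}$. For any set $R$ of wires,

$$p_t(R)=C(R)\exp\sum_{w\in R}\theta_t(w,R\cap\Gamma_w).$$

The factor $C(R)$ is the product of the entries $p_t(0\mid z)$ of the sources and of the entries which $R$ uses at the other bits. By (6) and (9) the former are at least $1-2\lambda$. The latter are at least $1-u_t$. Hence $1\ge C(R)\ge1-4m\lambda-r_t\ge1/2$.

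Let $S$ be any small set, and let $U$ be disjoint from $S$. Compare $R=S\cup U$ with $R=S$. Each wire of $U$ contributes a new term with $\Delta\le-4m/7$. It crosses at most $m/7$ wires of $S$, so it raises the sum of their values $\Delta$ by at most $3m/7$. The errors allowed by (9) total at most $(|U|+2|S|)/(4m)\le1$. Since $2e<6$,

$$\frac{p_t(S\cup U)}{p_t(S)}\le6\big(\lambda e^{-\beta_t\eta m/7}\big)^{|U|}.\tag{10}$$

*The induction step.* Fix $w$ and $S\subseteq\Gamma_w$. Put $S_0=S$ and $S_1=S\cup\{w\}$. Both sets are small. The points of $H_c\cap Q$ are the sets $S_c\cup U$ with $U$ disjoint from $\Gamma_w\cup\{w\}$. Equation 7 gives

$$\theta_{t+1}(w,S)=\theta_t(w,S)+\gamma_t\eta\Delta_w(S)+\ln\phi_1-\ln\phi_0,\tag{11}$$

where

$$\phi_c=\sum_{y\in H_c}\frac{p_t(y)}{p_t(H_c)}\,e^{\gamma_t(f(y)-f(S_c))}.$$

We estimate $|\phi_c-1|$. Points outside $Q$ have $f(y)\le f(S_c)$. By Lemma 3 they contribute at most $r_t$.

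For the points of $Q$ we use (10), the bound $|f(S_c\cup U)-f(S_c)|\le2\eta m|U|$ and the inequality $|e^x-1|\le|x|e^{|x|}$. By (2), $e^{2\gamma_t\eta m}\le2e^{\beta_t\eta m/50}$. Put $\zeta=2\lambda e^{-\beta_t\eta m/9}$. Because $\frac17-\frac1{50}>\frac19$, we obtain

$$|\phi_c-1|\le r_t+12\gamma_t\eta m\sum_U|U|\,\zeta^{|U|}.$$

The sum is at most $2m\zeta(1+\zeta)^{2m}\le4m\zeta$. Therefore

$$|\phi_c-1|\le E_t:=r_t+96m\lambda\,\gamma_t\eta m\,e^{-\beta_t\eta m/9}.$$

These errors have a small sum over the whole run. From $\gamma_t\le1.01(\beta_t-\beta_{t-1})$ we get

$$\sum_{t\ge1}\gamma_t\eta m\,e^{-\beta_t\eta m/9}\le1.01\int_0^\infty e^{-x/9}\,dx<10.$$

With Lemma 3 this yields

$$\sum_{t\ge1}E_t\le2e^{-M/8}+960m\lambda\le\frac1{32m}.$$

By Equation 11, generation $t$ increases the left side of (9) by at most $4E_t$. At time $t+1$ it is thus at most $1/(8m)+4/(32m)=1/(4m)$. The induction is complete.

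Now $\Delta_w(\emptyset)=-m$ and $\beta_t\to\infty$. So $\theta_t(w,\emptyset)\to-\infty$ for every $w$. Together with $u_t\to0$ this gives $p_t(\mathbf 0)\to1$. □

Lemmas 5 and 6 prove Theorem 4.

## 8. Placing the Wires on a Graph

We first obtain biased bits from a uniform start. Let each variable $X_i$ be a tuple of components with $\rho+1$ values each. The *mark* of a component is 1 if the component has one distinguished value, and 0 otherwise. MMO use the same reduction for their test function $F_3$.

**LEMMA 7** *Let $f$ depend only on the marks, and let the start be uniform. Then the marks follow FDA with initial probability $1/(1+\rho)$. The parents of a mark of $X_i$ are the marks of $\Pi_i$ and the preceding marks of $X_i$.*

**Proof:** Let $Y_i$ be the tuple of marks of $X_i$. Let $\kappa(x_i\mid Y_i)$ be uniform on the values with these marks. Initially

$$p_t(x)=\bar p_t(Y)\prod_i\kappa(x_i\mid Y_i).$$

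Selection only changes $\bar p_t$ into $\bar q_t$. Hence $q_t(x_i\mid\pi_i)=\bar q_t(Y_i\mid Y_{\Pi_i})\,\kappa(x_i\mid Y_i)$, and the form is preserved. The chain rule splits $\bar q_t(Y_i\mid Y_{\Pi_i})$ as stated. □

In the following proofs, every bit or mark $y$ which belongs to no wire receives the fitness term $+y$. This makes the optimum unique. By Lemma 1(a) it does not affect the wires.

### 8.1. Grids and General Graphs

**Proof of Theorem 1:** Give each variable two components with four values, so $\rho=3$. Let $B_{ij}$ be the disjoint connected sets of vertices which represent the grid points in $G$, and let $m=L$.

Row $i$ consists of the first marks of $\bigcup_jB_{ij}$. Column $j$ consists of the second marks of $\bigcup_iB_{ij}$. These unions are connected, so the trees can be chosen in $G$. Couple row $i$ and column $j$ through the two marks of a vertex of $B_{ij}$. Then $f$ is an ADF on $G$.

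Every wire has at least $L\ge15$ bits, so (3) and (6) hold. A set of at most $L/7$ variables meets at most $L/7$ rows and at most $L/7$ columns. Lemma 7 and Theorem 4 give the first assertion.

Now let $G$ be the grid, numbered row by row. The sets of $L+1$ consecutive variables cover all edges and have the running intersection property. By the Factorization Theorem, $p_t$ is proportional to $e^{\beta_tf}$. Hence

$$1-p_t(x^*)\le16^{L^2}e^{-\beta_t\eta}.$$

With $K=2L^2$ we have $\ln(1/\eta)=O(L\log^2L)$. The second assertion follows. □

**Proof of Theorem 2:** A *bramble* is a family of connected subgraphs, any two of which intersect or are joined by an edge. Its order is the least size of a vertex set meeting all members. We use Theorem 1.1 of Hatzel et al. (2022): for some polynomial $P$, every graph of treewidth at least $k$ has a bramble of order at least $\sqrt k/P(\log k)$ in which each vertex belongs to at most two members.

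The number $B$ of members is at least the order. Put

$$s=\lceil\log_3(2^{15}B^2)\rceil,\qquad m=\lfloor B/(4s)\rfloor.$$

Form $2m$ disjoint groups of $2s$ members. The union of a group is connected and has at least $s$ vertices. Each vertex lies in at most two unions, so it can give a separate mark to each. These marks form the wires, and (3) and (6) hold with $\rho=3$.

Any two unions intersect or are adjacent. So every coupling term can be placed on a vertex or an edge. A set of at most $m/14$ variables meets at most $m/7$ wires. Theorem 4 applies, and $m=\Omega(B/\log B)$. □

**Proof of Theorem 3:** Here no marks are needed. For $1\le i,j\le m$ put the point $(i+j,\,j-i)$ into row $i$, and the point $(i+j+1,\,j-i)$ into column $j$. Couple these two horizontal neighbors.

The coordinate sums are even for the rows and odd for the columns, so the wires are disjoint. Each wire is a diagonal path of $m$ points, and all fit into a $2m\times2m$ grid. For $\rho=(1-p)/p$ we have $\rho\le15$ and

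$$m\ln\rho\ge4m\big(\tfrac12-p\big)\ge12+4\ln m.$$

This implies (3) and (6), so Theorem 4 applies. □

### 8.2. The Running Intersection Property

MMO leave open whether their condition is necessary for convergence. Lemma 5 alone settles two easier forms of this question. In the first, the function is chosen after the factorization.

Let $s_1,\dots,s_l$ cover the variables. Put $c_i=s_i\cap\bigcup_{j<i}s_j$ and $b_i=s_i\setminus c_i$, and assume $b_i\ne\emptyset$. The associated factorization generates $b_i$ given $c_i$. The running intersection property requires that each $c_i$, $i\ge2$, lies in some $s_j$ with $j<i$.

**Proposition 1:** *Let the variables have 16 values, and let the property be violated. Then there is a sum of functions of the sets $s_i$, with a unique optimum, on which FDA with this factorization and uniform start loses the optimum.*

**Proof:** Let $c_i$ violate the property. Let $X$ be its last variable, with $X\in b_j$ and $j<i$. There is a variable $X'\in c_i\setminus s_j$. It precedes $X$ and is not a parent of $X$.

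Use one mark per variable, with $\rho=15$. The marks of $X$ and $X'$ form a split wire inside $s_i$. Take $g=\varepsilon y$, where $y$ is one of these two marks, and apply Lemma 5. □

In the second form the function is chosen first, but the number of values may grow with the graph. Then the threshold is exact.

**Proposition 2:** *On every graph of treewidth $k\ge1$ there is an ADF, with finite ranges and a unique optimum, such that FDA with uniform start loses the optimum for every factorization of size at most $k$.*

**Proof:** Give every vertex one mark, with $\rho=15$, for each path of the graph with at least one edge. Lay a wire along each path, using the marks reserved for it. Give each wire its own function (4) with $J=1$ and $g=\varepsilon y$, where $y$ is one of its marks. By Lemma 1(a) the wires evolve independently. By Lemma 5 the optimum is lost if one of them is split.

Suppose none is split. Let $X_j$ precede $X_i$, and let them be joined by a path whose inner vertices all follow $X_i$. Then $X_j$ is the only possible parent of $X_i$ on this path, so $X_j\in\Pi_i$. These $X_j$ are exactly the neighbors which $X_i$ has at its elimination, when the vertices are eliminated in reverse order. The treewidth is the least width of an elimination order. Hence $|\Pi_i|\ge k$ for some $i$, and the size is at least $k+1$. □

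## 9. Conclusion

The Factorization Theorem obtains convergence on a 2-D grid from sets of $\sqrt n+1$ variables. We have shown that this size cannot be improved by more than a constant factor for variables with 16 values, a fixed factorization, an infinite population and an admissible Boltzmann schedule. This holds even if exactness is given up and the factorization is tailored to the function.

A small factorization fails in one of two ways. If it splits a wire, the strongest split wire is fixed at the wrong value. If it keeps all wires intact, no source sees enough of the other wires to prefer the optimal value.

The example is a worst case. On the grid its coefficients have $O(\sqrt n\log^2n)$ digits, and the advantage of the optimum is small compared with the range of the function. It does not contradict the good numerical results of approximate factorizations on Ising systems.

Several cases remain open. We have not treated truncation selection, or factorizations which are learned anew in each generation. For unrestricted factorizations of single bits, our proof needs diagonal edges and a slightly biased start. For general graphs and a bounded number of values, a gap remains between $\sqrt k/\mathrm{polylog}\,k$ and $k+1$.
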